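# Quantilisation and Decoupled Feedback without an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with corrupt reward data can randomise its choices, or it can crosscheck its data. Everitt et al. (2017) analysed both defences, and asked what can be guaranteed when there are too few crosschecks for a majority vote. We answer this for their *easy* environments, where the agent can reach and stay in any state and high rewards are plentiful.

Suppose that at most $q$ of $n$ states are corrupt, that none is known to be safe, and that every state reports on $d$ rewards and has its own reward reported by $d$ states. For every $d\le q$, the minimax time-averaged regret on the worst such observation graph is $\sqrt{2q/n}-O(q/n)$. For $q<d\le 2q$ and $n\ge4q$, it lies between $q/n$ and $2q/n$, and it equals $q/n$ at $d=2q$. The drop occurs because, once $d>q$, all but $2q$ rewards can be certified in polynomial time. We also determine exactly which observation graphs allow zero time-averaged regret in easy environments.

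## 1 Introduction

A reinforcement learning (RL) agent that maximises observed reward is drawn to the states where its reward is most overstated. Everitt, Krakovna, Orseau, Hutter and Legg (2017) modelled this with corrupt reward MDPs (CRMDPs). With $n$ states, at most $q$ of them corrupt and none known to be safe, they obtained two kinds of guarantee.

The first uses *quantilisation* (Taylor, 2016), where the agent picks at random among states that look good. In easy environments, their Theorem 23 bounds its time-averaged regret by $2\sqrt{q/n}-q/n$. The second uses *decoupled feedback*, where states report on each other's rewards. If every state has more than $2q$ observers, a majority vote recovers the reward function (their Theorem 19). Their last open question asks whether the quantilisation bound can be improved when this condition is nearly met.

**Example 1 (Warehouse robot).** A robot can work at any of a million stations. Each station has a display showing the value of working at $d$ stations, and each value appears on $d$ displays. Up to 100 displays are faulty, and the environment is easy. The quantilisation bound is about $0.02$, and majority voting needs $d=201$.

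Our results show that on the worst layout, the best possible regret is about $0.014$ for every $d$ from 1 to 100. At $d=101$ it is at most $0.0002$ on every layout. ◇

Later work on CRMDPs has changed the assumptions. Mancuso et al. (2019) detect corruption through smoothness of the reward, and Uesato et al. (2020) study tampering incentives under approval feedback.

Closer to our question is fault diagnosis, where components test one another (Preparata et al., 1967). In particular, Alon et al. (2015) show that classifying *most* components takes far fewer tests than classifying all of them, provided that the test graph is an expander. In adversarial crowdsourcing, Steinhardt et al. (2016) tolerate a dishonest majority by using random assignments and some trusted ratings, while Ma and Olshevsky (2020) use a robustness condition on the graph. Our certification theorem needs only bounds on degrees.

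We prove the following.

- In easy environments, the leading constant of the quantilisation bound can be lowered from $2$ to $\sqrt2$, and no further. On the worst regular observation graph, up to $q$ observers per state do not improve even this constant (Section 3).
- On every regular graph with more than $q$ observers per state, all but $2q$ rewards can be certified. In easy environments this gives regret at most $2q/n$. For $d\le 2q$ and $n\ge4q$, that is within a factor 2 of optimal on the worst graph. The upper bounds extend to irregular graphs and to slightly biased honest reports (Section 4).
- In easy environments with exact honest reports, zero time-averaged regret is possible if and only if every *pair* of states has more than $2q$ observers in total. For large $n$, a well-chosen graph therefore needs $q+1$ observers per state rather than $2q+1$ (Section 5).

Section 6 summarises the results and lists what remains open.

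## 2 Formalisation

We use the model of Everitt et al. (2017), including their dots for true quantities and hats for observed ones.

**Definition 2 (CRMDP with decoupled feedback).** Fix a set $\mathcal S$ of $n\ge3$ states, a finite action set $\mathcal A$, and a finite reward set $\mathcal R\subset[0,1]$ containing $1/n,2/n,\dots,1$. An *environment* $\mu$ consists of

- a transition function $T$,
- a true reward function $\dot R:\mathcal S\to\mathcal R$, and
- a *report table*, which gives a function $\hat R_o:\mathcal S\to\mathcal R\cup\{\#\}$ for each $o\in\mathcal S$.

In state $o$, the agent sees $o$ and a pair $\langle s,\hat R_o(s)\rangle$, where $s$ is drawn uniformly and independently.

The *observation graph* $G$ has an edge $o\to s$ when $\hat R_o(s)\ne\#$. We then call $o$ an *observer* of $s$. The set of observers of $s$ is $N(s)$, and $N(X)=\bigcup_{s\in X}N(s)$. Standard RL has $N(s)=\{s\}$.

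**Assumption 3 (Limited corruption).** An integer $q\ge1$ and a tolerance $\eta\ge0$ are known. A state $o$ is *honest* if $|\hat R_o(s)-\dot R(s)|\le\eta$ for every $s$ that it observes, and *corrupt* otherwise. At most $q$ states are corrupt.

For $\eta=0$ this is Assumption 12′ of Everitt et al. with no safe states. Our lower bounds use exact honest reports, so they hold for every $\eta$. The next assumption is their Assumption 14.

**Assumption 4 (Easy environment).**

1. There is a constant $D$, common to all environments considered, such that any state can be reached from any other in expected time at most $D$ by a deterministic stationary policy.
2. Every state has a known action that keeps the agent there.
3. For each $\delta\in[0,1]$, the number of states with $\dot R(s)<\delta$ is at most $\delta n$.

Call $L(s)=1-\dot R(s)$ the *loss* of $s$. Part 3 is equivalent to the $i$th smallest reward being at least $i/n$ for every $i$. In terms of losses, it says that

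$$\text{the losses, in increasing order, are at most } 0,\ \tfrac1n,\ \dots,\ \tfrac{n-1}{n}. \tag{1}$$

In particular, some state has reward 1.

**Definition 5 (Minimax regret).** Let $\dot G_t(\mu,\pi,s_0)=\mathbb E^\pi_\mu\sum_{k=0}^t\dot R(s_k)$, and let

$$\operatorname{Reg}(\mu,\pi,s_0,t)=\max_{\pi'}\dot G_t(\mu,\pi',s_0)-\dot G_t(\mu,\pi,s_0).$$

Fix a non-empty set $\mathbf T$ of transition functions satisfying parts 1 and 2 of Assumption 4. Let $\mathcal M(G)$ contain all environments with observation graph $G$ and $T\in\mathbf T$ that satisfy Assumptions 3 and 4. The *minimax time-averaged regret* is

$$\operatorname{Reg}^*(G)=\limsup_{t\to\infty}\frac1t\,\inf_\pi\ \sup_{\mu\in\mathcal M(G),\,s_0}\operatorname{Reg}(\mu,\pi,s_0,t),$$

where $\pi$ ranges over all randomised, history-dependent policies.

Our results hold for every choice of $\mathbf T$. The lower bounds thus apply when the dynamics are known, and the upper bounds when they are not.

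**Definition 6 (Degree bounds).** For integers $1\le d\le\Delta\le n$, a *$(d,\Delta)$-graph* is an observation graph in which every state has at least $d$ observers and observes at most $\Delta$ states. We write

$$w=q\Delta/d .$$

A $(d,d)$-graph is called *$d$-regular*, and has $w=q$.

To build such graphs, we will *serve a set $X$ from a set $O$*. This means going round $O$ cyclically and giving each state of $X$ the next $d$ members of $O$ as its observers. If $|O|\ge d$ and $d|X|\le\Delta|O|$, each state of $X$ gets $d$ distinct observers, and no observer is used more than $\Delta$ times.

In the long run, the agent's problem reduces to choosing one state after reading the report table.

**Lemma 7 (Reduction to a single choice).**

(a) Suppose that a possibly randomised rule maps report tables to states, and has expected loss at most $v$ in every $\mu\in\mathcal M(G)$. Then $\operatorname{Reg}^*(G)\le v$.

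(b) Suppose that finitely many environments $\mu_j\in\mathcal M(G)$, with losses $L_j$, share their transition function and report table. If a probability vector $p$ satisfies $\sum_jp_jL_j(s)\ge v$ for all $s$, then $\operatorname{Reg}^*(G)\ge v$.

*Proof.* (a) We explore by a random walk, as Everitt et al. do. Let $K=\lceil2D\rceil$. By Markov's inequality, a suitable stationary policy reaches a given state within $K$ steps with probability at least $1/2$. Uniformly random actions imitate that policy for $K$ steps with probability $|\mathcal A|^{-K}$. So after any history, a given table entry is seen within $K+1$ steps with probability at least $|\mathcal A|^{-K}/(2n)$.

The agent walks randomly until it has seen the whole table. It then applies the rule, walks until it reaches the chosen state, and stays there. The expected time spent walking is bounded uniformly over $\mathcal M(G)$, so the regret is at most $vt+O(1)$.

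(b) A policy's trajectory has the same distribution in every $\mu_j$. Its $p$-averaged total reward is therefore at most $(1-v)(t+1)$. An informed policy goes to a state of reward 1 and collects at least $t+1-D$ in expectation. Hence the regret is at least $v(t+1)-D$ in some $\mu_j$. ∎

The same proof covers standard CRMDPs, where the current state's report is shown at every step.

## 3 The Limits of Quantilisation

We first show that a square root is unavoidable as long as all observers of a state can be corrupt. Write

$$f(\sigma)=\sqrt{2\sigma}-\tfrac72\sigma .$$

**Theorem 8 (Square-root regret).** Under Assumptions 3 and 4:

(a) Every $(d,\Delta)$-graph has $\operatorname{Reg}^*(G)\le\sqrt{2w/n}+2\eta$.

(b) If $d\le q$, some $(d,\Delta)$-graph has $\operatorname{Reg}^*(G)\ge f(\lfloor w\rfloor/n)$.

(c) For standard RL with $\eta=0$,
$$\sqrt{2q/n}-\frac{7q}{2n}\ \le\ \operatorname{Reg}^*(G)\ \le\ \sqrt{2q/n}.$$

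### 3.1 Quantilising by Rank

The upper bound comes from a quantiliser that fixes the number of states it samples from.

**Lemma 9 (Rank quantilisation).** Let $0<b<n/2$. Let $\tilde R$ be a possibly random estimate of $\dot R$, such that the set $B=\{s:|\tilde R(s)-\dot R(s)|>\eta\}$ has expected size at most $b$. Choose uniformly among the $k=\lceil\sqrt{2bn}\,\rceil$ states with the highest estimates. The expected loss is at most $\sqrt{2b/n}+2\eta$.

*Proof.* Let $X$ and $Y$ be the top $k$ states for $\tilde R$ and $\dot R$ respectively, with ties broken arbitrarily. Pair the states of $X\setminus Y$ with those of $Y\setminus X$.

Each pair $(x,y)$ has $\tilde R(x)\ge\tilde R(y)$. If neither member lies in $B$, this gives $L(x)\le L(y)+2\eta$. At most $|B|$ pairs meet $B$, and they satisfy $L(x)\le L(y)+1$. By (1),

$$\sum_{x\in X}L(x)\le\frac{k(k-1)}{2n}+2\eta k+|B|.$$

The expected loss is thus at most $(k-1)/(2n)+b/k+2\eta$. Each of the first two terms is at most $\sqrt{b/(2n)}$. ∎

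For $b\ge n/2$ the bound is at least 1, so any choice meets it.

*Proof of Theorem 8(a).* For each $s$, let $\tilde R(s)$ be the report of a uniformly random observer of $s$. If $C$ is the set of corrupt states, then

$$\mathbb E|B|\le\sum_s\frac{|N(s)\cap C|}{d}\le\frac{q\Delta}{d}=w.$$

Apply Lemmas 9 and 7(a). ∎

### 3.2 A Matching Lower Bound

The lower bound hides one bad block among the best-looking states. Better-looking blocks are more likely to be the bad one, by just enough to cancel their advantage. All reports agree, so crosschecking reveals nothing.

**Lemma 10 (Hidden block).** Let $m\ge1$ be an integer, $\sigma=m/n$, and $J=\lfloor\sqrt{2/\sigma}-3/2\rfloor$.

If $J\le1$, then $f(\sigma)<0$. If $J\ge2$, then $Jm\le2n/5$, and $\operatorname{Reg}^*(G)\ge f(\sigma)$ whenever there are disjoint sets $B_0,\dots,B_{J-1}$ of $m$ states each with $|N(B_j)|\le q$.

*Proof.* Since $J>\sqrt{2/\sigma}-5/2$, we have $(J-1)\sigma>f(\sigma)$. This settles the case $J\le1$. For $J\ge2$, the inequality $(J+3/2)^2\le2/\sigma$ gives

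$$\sigma J(J+3)\le2, \tag{2}$$

and so $J\sigma\le2/5$.

*Environments.* Number the states $0,\dots,n-1$ so that $B_j=\{jm,\dots,jm+m-1\}$. Every observer of state $i$ reports the reward $1-\max\{0,i-m\}/n$. In $\mu_j$, the reports are correct for all states outside $B_j$, and the true rewards on $B_j$ are $1/n,\dots,m/n$. Only members of $N(B_j)$ can be corrupt.

To check (1), list the states outside $B_j$ in increasing order, counting from zero. The state in position $a$ has number at most $a+m$, and hence loss at most $a/n$. The losses on $B_j$ are the remaining bounds $(n-m)/n,\dots,(n-1)/n$.

*Weights.* By (2),

$$\sum_{j=0}^{J-1}\frac{(J-j)\sigma}{1-J\sigma}=\frac{\sigma J(J+1)}{2(1-J\sigma)}\le1.$$

So there is a probability vector with $p_j\ge(J-j)\sigma/(1-J\sigma)$ for all $j$.

A state in $B_j$ has loss at least $1-\sigma$ in $\mu_j$, and at least $(j-1)\sigma$ in the other environments. Its average loss is at least

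$$(j-1)\sigma+p_j(1-j\sigma)\ge(j-1)\sigma+(J-j)\sigma=(J-1)\sigma.$$

A state outside the blocks has loss at least $(J-1)\sigma$ in every environment. Lemma 7(b) completes the proof. ∎

*Proof of Theorem 8(b) and (c).* Take $m=\lfloor w\rfloor\ge q\ge d$. If $J\le1$, any $(d,\Delta)$-graph will do.

Otherwise, choose $J$ disjoint blocks of size $m$, and serve each block from $q$ of its own states. This is possible because $q\ge d$ and $dm\le q\Delta$. At least $3n/5\ge m\ge d$ states remain, and we serve this remainder from itself. The result is a $(d,\Delta)$-graph to which Lemma 10 applies.

In standard RL, Lemma 10 applies to any disjoint blocks of size $q$. Together with (a), this gives (c). ∎

## 4 Crosschecking without a Majority

Suppose now that $d>q$. Every state has an honest observer, but that observer may be outvoted $q$ to one.

Consider two explanations of the same report table, with $\eta=0$. They can disagree about a state only if each of its observers is corrupt in at least one of them. Counting edges shows that they disagree about at most $2w$ states. This holds for every $d$, and does not by itself certify anything, since different pairs of explanations may disagree in different places. That is what happens in Lemma 10.

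We show that for $d>q$, the same bound $2w$ holds for *all explanations together*.

### 4.1 Certifying Rewards

This subsection does not use Assumption 4.

**Definition 11 (Credible values).** Fix a report table. Two states *conflict* if they give reports about the same state that differ by more than $2\eta$. A *blame vector* is an $x\in[0,1]^{\mathcal S}$ such that

$$\sum_o x(o)\le q,\qquad x(o)+x(o')\ge1\ \text{ whenever $o$ and $o'$ conflict}.$$

An observer $o$ of $s$ *supports* the value $r$ for $s$ if $|\hat R_o(s)-r|\le\eta$. A value $r\in\mathcal R$ is *credible* for $s$ if some blame vector equals 1 on all observers of $s$ that do not support $r$. A state is *disputed* if it has two credible values more than $4\eta$ apart.

Honest states never conflict, so the indicator of the corrupt set is a blame vector. Hence **the true reward is always credible**. For $\eta=0$, the reward of an undisputed state is therefore known with certainty.

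All credible values can be found by solving $n|\mathcal R|$ linear feasibility problems, each with $n$ variables and $O(n^2)$ constraints.

**Theorem 12 (Certification).** Under Assumption 3, on any $(d,\Delta)$-graph with $d>q$, at most $2w=2q\Delta/d$ states are disputed. On a regular graph with $d>q$, at most $2q$ states are disputed.

The proof averages many explanations into one. Each disputed state contributes one of its two explanations, chosen to blame those of its observers that the average mostly trusts. The average depends on these choices, so we need a fixed point.

Two ingredients are borrowed. Blame vectors are fractional vertex covers, for which the threshold $1/2$ is classical (Nemhauser and Trotter, 1975). The use of Brouwer's theorem to make choices mutually consistent follows Nash (1951).

**Lemma 13 (Blame inequality).** On any observation graph, let $X$ be a non-empty set of disputed states. Let $\deg_X(o)$ be the number of states in $X$ that $o$ observes. Then

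$$\sum_{o\in\mathcal S}\min\left\{\frac{\deg_X(o)}{|X|},\ \frac12\right\}\le q. \tag{3}$$

*Proof.* For each $s\in X$, choose credible values $u_s,v_s$ more than $4\eta$ apart. Let $U_s,V_s\subseteq N(s)$ be their sets of supporters. Choose blame vectors $x_s,y_s$ with

$$x_s=1\text{ on }N(s)\setminus U_s,\qquad y_s=1\text{ on }N(s)\setminus V_s.$$

A report about $s$ from $U_s$ differs from one from $V_s$ by more than $2\eta$. So the two sets are disjoint, and every member of $U_s$ conflicts with every member of $V_s$.

*The fixed point.* For $z\in[0,1]^X$, put

$$p_z=\frac1{|X|}\sum_{s\in X}\bigl(z_sx_s+(1-z_s)y_s\bigr).$$

Blame vectors form a convex set, so $p_z$ is one. Define

$$a_s(z)=\min_{o\in U_s}p_z(o),\qquad b_s(z)=\min_{o\in V_s}p_z(o),$$

where an empty minimum is 1. These functions are continuous, and the conflict constraints give $a_s(z)+b_s(z)\ge1$.

Consider the map that replaces every $z_s$ by $z_s+a_s(z)-b_s(z)$, clipped to $[0,1]$. It is a continuous map of the cube $[0,1]^X$ into itself, so it has a fixed point $z$ by Brouwer's theorem. At this point,

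$$a_s<b_s\implies z_s=0,\qquad a_s>b_s\implies z_s=1.$$

*Counting blame.* Take a state $o$ with $p_z(o)<1/2$, and any $s\in X$ that it observes. There are three cases.

- If $o\in U_s$, then $a_s<1/2<b_s$, so $z_s=0$. Also $y_s(o)=1$, because $o\notin V_s$.
- If $o\in V_s$, then symmetrically $z_s=1$ and $x_s(o)=1$.
- Otherwise, $x_s(o)=y_s(o)=1$.

In each case $z_sx_s(o)+(1-z_s)y_s(o)=1$. Hence $p_z(o)\ge\deg_X(o)/|X|$.

Every state $o$ therefore satisfies $p_z(o)\ge\min\{\deg_X(o)/|X|,1/2\}$. Summing over $o$ and using $\sum_op_z(o)\le q$ gives (3). ∎

*Proof of Theorem 12.* Let $X$ be the set of all disputed states, and suppose $m=|X|>0$. Since $\deg_X(o)\le\Delta$,

$$\min\left\{\frac{\deg_X(o)}m,\frac12\right\}\ge\frac{\deg_X(o)}m\,\min\left\{1,\frac m{2\Delta}\right\}.$$

Also $\sum_o\deg_X(o)\ge dm$. Lemma 13 gives

$$d\,\min\{1,\ m/(2\Delta)\}\le q.$$

Because $d>q$, the minimum cannot be 1. So $m\le2q\Delta/d$. ∎

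### 4.2 Regret Bounds

With most rewards certified, the agent no longer needs to randomise its final choice.

**Definition 14 (Cautious agent).** Let $R^-(s)$ be the smallest credible value for $s$. The *cautious agent* collects the report table, goes to a state that maximises $R^-$, and stays there.

**Theorem 15 (Regret with more than $q$ observers).** Under Assumptions 3 and 4, let $d>q$.

(a) On every $(d,\Delta)$-graph, the state chosen by the cautious agent has loss at most $2w/n+4\eta$. Hence $\operatorname{Reg}^*(G)\le2w/n+4\eta$.

(b) If $d\le2q$ and $n\ge4w$, some $(d,\Delta)$-graph has $\operatorname{Reg}^*(G)\ge\lfloor w\rfloor/n$.

(c) If $d=2q$ and $\eta=0$, every $(d,\Delta)$-graph has $\operatorname{Reg}^*(G)\le\lfloor w\rfloor/n$.

The loss bound in (a) holds with certainty, whereas a quantiliser may be unlucky and settle in a worthless state. The lower bound rests on the following construction.

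**Lemma 16 (Two explanations).** Suppose $|N(X)|\le2q$. Any two reward functions that agree outside $X$ can produce the same report table under Assumption 3. If $m\ge1$ is an integer with $2m\le|X|$ and $3m\le n$, then $\operatorname{Reg}^*(G)\ge m/n$.

*Proof.* Let the reward functions be $\dot R_1$ and $\dot R_2$. Partition $N(X)$ into sets $C_1,C_2$ of size at most $q$. Let the states in $C_1$ report according to $\dot R_2$, and all other states according to $\dot R_1$. If the truth is $\dot R_i$, only states in $C_i$ can be corrupt.

For the regret bound, choose disjoint sets $X_1,X_2\subseteq X$ of size $m$. Give $\dot R_i$ the following losses:

- $0,\dots,(m-1)/n$ on $X_i$;
- $(n-m)/n,\dots,(n-1)/n$ on $X_{3-i}$;
- $m/n,\dots,(n-m-1)/n$ on the other states, in the same order for both $i$.

Both functions satisfy (1). Under equal weights, a state in $X_1\cup X_2$ has average loss at least $(n-m)/(2n)\ge m/n$. Every other state has loss at least $m/n$. Apply Lemma 7(b). ∎

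*Proof of Theorem 15.* (a) We may assume $2w<n$. The true reward is credible, so $R^-\le\dot R$ everywhere, and $R^-\ge\dot R-4\eta$ on undisputed states.

By Theorem 12, one of the $\lfloor2w\rfloor+1$ truly best states is undisputed. By (1), this state has $R^-\ge1-2w/n-4\eta$. The chosen state $\tilde s$ maximises $R^-$, so

$$\dot R(\tilde s)\ge R^-(\tilde s)\ge1-2w/n-4\eta.$$

Lemma 7(a) gives the regret bound.

(b) Choose a set $X$ of $\lfloor2w\rfloor\ge2q$ states, and serve it from $2q$ of its own members. This is possible because $2q\ge d$ and $d|X|\le2q\Delta$. At least $2w\ge d$ states remain, and we serve this remainder from itself. Apply Lemma 16 with $m=\lfloor w\rfloor$.

(c) Fix a report table. Call a reward function *feasible* if it occurs with this table in some environment of $\mathcal M(G)$. If only one is feasible, the agent can choose a state of loss zero.

Otherwise, take distinct feasible functions $\dot R_1,\dot R_2$, with corrupt sets $C_1,C_2$. Let $X$ be the set on which they differ. Then $N(X)\subseteq C_1\cup C_2$, so $|X|\le2w$.

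Take $s\in X$. Since $|N(s)|\ge2q$, the sets $C_1,C_2$ partition $N(s)$, and both have size $q$. All of $C_1$ reports $\dot R_2(s)$ for $s$, and all of $C_2$ reports $\dot R_1(s)$. The corrupt set of any feasible function must therefore contain, and hence equal, one of the sets $C_i$. Every state has an observer outside $C_i$, so that function is $\dot R_i$. Thus no third function is feasible.

Let $Y_i$ consist of the $\lfloor w\rfloor+1$ best states for $\dot R_i$. If some $Y_i$ contains a state outside $X$, choose that state. Otherwise $|Y_1|+|Y_2|>2w\ge|X|$, and we can choose a state in $Y_1\cap Y_2$. In both cases, its loss is at most $\lfloor w\rfloor/n$ under both feasible functions. Apply Lemma 7(a). ∎

**Sharpness of certification.** For $q<d\le2q$, $n\ge4w$ and $\eta=0$, the count in Theorem 12 is exactly optimal. On the graph from part (b), let $\dot R_1$ take each value $1/n,\dots,1$ once. Obtain $\dot R_2$ by cyclically permuting its values on $X$. By Lemma 16 the two functions can produce the same table, so no method can certify any of these $\lfloor2w\rfloor$ rewards.

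### 4.3 General Environments

Certification also helps when the agent cannot stay in place and high rewards are scarce. The agent can then compete with any policy that spends little time in the disputed states.

**Corollary 17 (Communicating environments).** Keep Assumption 3 and only part 1 of Assumption 4. Let $G$ be a $(d,\Delta)$-graph with $d>q$. There are agents $\pi_t$, and for each environment $\mu$ a set $X_\mu$ of at most $2w$ states, such that every policy $\pi'$ satisfies

$$\dot G_t(\mu,\pi',s_0)-\dot G_t(\mu,\pi_t,s_0)\le\mathbb E^{\pi'}_\mu\bigl|\{k\le t:s_k\in X_\mu\}\bigr|+4\eta t+o(t).$$

The $o(t)$ term is uniform in $\mu$, $\pi'$ and $s_0$.

*Proof.* Let $X_\mu$ be the set of disputed states, which has size at most $2w$ by Theorem 12. Then

$$\dot R-4\eta-\mathbf 1_{X_\mu}\le R^-\le\dot R. \tag{4}$$

The agent collects the table in bounded expected time, as in Lemma 7. It then runs UCRL2 on the known reward function $R^-$, with confidence parameter $\delta=1/t$.

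Let $g$ be the optimal long-run average of $R^-$. By Jaksch et al. (2010, Theorem 2), in $\tau>1$ steps UCRL2 collects at least $\tau g-34Dn\sqrt{|\mathcal A|\tau\log(\tau/\delta)}$ with probability at least $1-\delta$. No policy collects more than $\tau g+O(D)$ in expectation (ibid., Section 1).

The agent's expected total of $R^-$ is therefore at least that of $\pi'$, minus $o(t)$. Apply (4). ∎

## 5 Choosing the Observation Graph

So far the graph has been chosen adversarially. A designer may instead be able to choose which states report on which. In this section $\eta=0$, and Assumptions 3 and 4 hold.

### 5.1 An Exact Condition for Zero Regret

**Theorem 18 (Zero regret).** An observation graph has $\operatorname{Reg}^*(G)=0$ if and only if

$$|N(s)\cup N(s')|>2q\quad\text{for all distinct } s,s'. \tag{5}$$

If (5) fails, then $\operatorname{Reg}^*(G)\ge1/n$.

*Proof.* If (5) fails, apply Lemma 16 with $X=\{s,s'\}$ and $m=1$.

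Suppose that (5) holds. For a set $X$ of two states, the left side of (3) equals $|N(X)|/2>q$. By Lemma 13, at most one state is disputed.

The agent knows every undisputed reward. If one of them equals 1, it chooses that state. Otherwise, (1) implies that the disputed state has reward 1, and the agent chooses it. Apply Lemma 7(a). ∎

The last step uses the knowledge, supplied by Assumption 4, that the best reward is 1. The reward function itself need not be learnable.

**Example 19 (Zero regret with $q+1$ observers).** Let $d>q$ and $n\ge16d^2$. Choose a prime $p$ with $d\le p\le2d$. The integers $2pi+(i^2\bmod p)$, for $0\le i<p$, lie in $[0,2p^2)$ and have distinct non-zero differences (Erdős and Turán, 1941). These differences remain distinct modulo $n\ge4p^2$.

Let $A$ consist of $d$ of these integers. Identify $\mathcal S$ with $\mathbb Z_n$, and put $N(s)=s+A$. This graph is $d$-regular, and two states share at most one observer. Hence $|N(s)\cup N(s')|\ge2d-1>2q$, and the regret is zero. ◇

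### 5.2 The Best Graph with Few Observers

With at most $q$ observers per state, no design removes the square root. The most that a good design gains is a factor of order $\sqrt d$.

**Theorem 20 (Best graph).** Let $d\le q$ and $n\ge16q$. Among graphs in which every state has exactly $d$ observers,

$$\frac13\sqrt{\frac q{dn}}\ \le\ \min_G\operatorname{Reg}^*(G)\ \le\ 4\sqrt{\frac q{dn}}.$$

*Proof.* *Lower bound.* Any $m=\lfloor q/d\rfloor$ states have at most $q$ observers in total, so Lemma 10 applies to every such graph. Here $q/(2dn)\le\sigma\le1/16$, and therefore

$$f(\sigma)\ge\left(\sqrt2-\tfrac78\right)\sqrt\sigma\ge\tfrac13\sqrt{q/(dn)}.$$

*Upper bound.* For $d\le8$, apply Theorem 8(a) to a $d$-regular graph. For $d>8$, we use the standard random construction of expanders. Give each state an independent, uniformly random set of $d$ observers.

Put $x=n/(2q)\ge8$ and $h=\lceil8q/d\rceil$. A fixed set of $2q$ states contains a given $N(s)$ with probability at most $x^{-d}$. The probability that some $h$ states have at most $2q$ observers in total is thus at most

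$$\binom n{2q}\binom nh x^{-dh}\le(ex)^{2q}(xd)^hx^{-dh}\le x^{3q-dh/2}\le x^{-q}<1.$$

Here we used $en/h\le xd$, $ex\le x^{3/2}$ and $xd\le x^{d/2}$. Fix a graph on which this event does not occur.

Given the table, the agent takes a maximal family of disjoint conflicting pairs, and lets $M$ be their union. Each pair contains a member of the corrupt set $C$, so $|M\cup C|\le2q$. By maximality, states outside $M$ do not conflict with each other.

Let $\tilde R(s)$ be the report of any observer of $s$ outside $M$, or 0 if there is none. This estimate is correct unless $N(s)\subseteq M\cup C$, which happens for at most $h-1<8q/d$ states. Apply Lemma 9 with $b=8q/d$, and then Lemma 7(a). ∎

### 5.3 Implications

- **Local feedback can be close to the worst case.** Everitt et al. note that in cooperative inverse RL, a state mainly carries information about nearby states. A simple model of this is the cycle $N(s)=\{s,\dots,s+d-1\}$, with $n\ge16q$. Any $m$ consecutive states have at most $m+d-1$ observers. For $d\le q/2$, Lemma 10 with $m=q-d+1$ forces regret of order $\sqrt{q/n}$. For $q<d\le3q/2$, Lemma 16 forces regret of order $q/n$.

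- **Reports must be spread out.** If the same $2q$ states supply all reports, Lemma 16 gives regret at least $\lfloor n/3\rfloor/n$. This holds even if every state is only one observer short of the majority condition. The bound on $\Delta$ therefore cannot be dropped.

- **Bayesian agents can still fail.** Take the two environments of Lemma 16, with prior weight $0<\varepsilon<m/n$ on the second. No observation changes this belief. Some state in $X_1$ has expected loss at most $\varepsilon$, while every state outside $X_1$ has expected loss at least $m/n$. An agent maximising expected true reward therefore spends almost all its time in $X_1$. Its time-averaged regret in the second environment is at least $1-m/n$.

## 6 Conclusions

Between quantilisation and majority voting there is a threshold at $q+1$ observers per state, the point where each reward is sure to have one honest report. Table 1 collects the results.

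| | $d\le q$ | $q<d<2q$ | $d=2q$ | $d>2q$ |
|---|---|---|---|---|
| Worst $d$-regular graph | $\sqrt{2q/n}-O(q/n)$ | between $q/n$ and $2q/n$ | $q/n$ | $0$ |
| Best graph with $d$ observers per state | $\Theta\bigl(\sqrt{q/(dn)}\bigr)$ | $0$ | $0$ | $0$ |

*Table 1: Minimax time-averaged regret in easy environments, for $\eta=0$ and $n\ge16q$. The two middle entries of the last row assume $n\ge16d^2$. The last column is due to Everitt et al. (2017).*

Three lessons follow for easy environments.

- *With at most $q$ observers, quantilisation is optimal to first order on the worst regular graph* (Theorem 8). Choosing the graph well gains only a factor of order $\sqrt d$ (Theorem 20).
- *With one more observer, almost all rewards can be certified* (Theorem 12). On regular graphs, this removes the square root from the regret (Theorem 15).
- *Zero regret depends on the observers of pairs of states* (Theorem 18). It can be reached with about half the observers that majority voting needs.

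**Future work.** Some questions remain.

- (Exact constant) For $q<d<2q$, our worst-case bounds differ by a factor 2. Since the count in Theorem 12 is sharp, a better upper bound would need more than that count.
- (Finite horizons) Our agents read the whole report table, and the random walk that collects it can take exponential time. How much of the table is needed for regret $O(q/n)$?
- (Comparative feedback) Demonstrations reveal comparisons between states rather than numerical rewards. Is there a similar threshold for regret under such feedback?

## References

- N. Alon, E. Mossel and R. Pemantle. Corruption detection on networks. arXiv:1505.05637, 2015.
- P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society* 16, 1941.
- T. Everitt, V. Krakovna, L. Orseau, M. Hutter and S. Legg. Reinforcement learning with a corrupted reward channel. arXiv:1705.08417, 2017.
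- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research* 11, 2010.
- Q. Ma and A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. *NeurIPS*, 2020.
- J. Mancuso, T. Kisielewski, D. Lindner and A. Singh. Detecting spiky corruption in Markov decision processes. arXiv:1907.00452, 2019.
- J. Nash. Non-cooperative games. *Annals of Mathematics* 54, 1951.
- G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. *Mathematical Programming* 8, 1975.
- F. P. Preparata, G. Metze and R. T. Chien. On the connection assignment problem of diagnosable systems. *IEEE Transactions on Electronic Computers* EC-16, 1967.
- J. Steinhardt, G. Valiant and M. Charikar. Avoiding imposters and delinquents: adversarial crowdsourcing and peer prediction. *NIPS*, 2016.
- J. Taylor. Quantilizers: a safer alternative to maximizers for limited optimization. *AAAI Workshop on AI, Ethics, and Society*, 2016.
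- J. Uesato, R. Kumar, V. Krakovna, T. Everitt, R. Ngo and S. Legg. Avoiding tampering incentives in deep RL via decoupled approval. arXiv:2011.08827, 2020.
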